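# On the convergence of linear Mann iterations: A telescoping sum certifies strict pseudocontractiveness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem by Belgioioso, Fabiani, Blanchini and Grammatico: with positive, vanishing, non-summable step sizes, the iteration $x(k+1)=(1-\alpha_k)x(k)+\alpha_kAx(k)$ converges to a fixed point from every initial state if and only if $x\mapsto Ax$ is strictly pseudocontractive in some Hilbert norm. Both implications come from expanding one square. The new argument is the one for necessity, where we write down the norm in terms of the iteration and verify it by a finite telescoping sum. The proof uses no eigenvalues, Jordan form, Lyapunov theorem or convergence theorem for nonexpansive mappings.

## I. Introduction

Agents that seek consensus, or an equilibrium of a game, rarely know enough about their network to select a safe constant step size. A common remedy is to let the step sizes vanish, which leads to the Mann iteration. For nonlinear mappings, fixed-point theory supplies sufficient conditions for the convergence of such relaxed iterations, among them strict pseudocontractiveness [1], [2].

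For linear mappings on $\mathbb R^n$, Belgioioso, Fabiani, Blanchini and Grammatico showed that this condition is also necessary [3, Th. 2]. They first translate it into a spectral condition, via linear matrix inequalities and the Lyapunov theorem for marginally stable systems. For necessity, they then pass to the Jordan form and exclude three types of blocks, the last by analyzing an infinite product of scaled rotations. For sufficiency, they invoke the Krasnoselskij–Mann theorem.

Recently, Epperlein and Wirth gave a self-contained proof of the spectral criterion for convergence to the origin, with step sizes in $[0,1]$ [4, Th. 4.4(i)]. It combines scalar product estimates, the Jordan form and bounds on elementary symmetric polynomials. To obtain the full theorem along that route, one must still treat the eigenvalue $1$ and convert the spectral condition into a norm.

In this paper, we bypass the spectrum. Our contribution is the observation that the squared residuals of a convergent iteration, *weighted by its own step sizes*, yield a norm in which the required inequality telescopes. We state the results in Section III, record the one identity we need in Section IV, and give the proofs in Section V. In Section VI, we revisit the two applications in [3].

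Several ingredients are known. The reformulation in Lemma 1 and the Fejér-monotonicity argument for sufficiency are classical [1], [2, Chap. 5]. Summing over finitely many iterates is the standard way to renorm an operator that has a contractive power [5] (see [6] for history and extensions), and to construct Lyapunov functions for time-invariant systems [7], [8]. Adding a term that measures the limit point is familiar from semistability theory, e.g. [9]. Commutation of $I-A$ with the iteration is used in [10] to prove convergence. To our knowledge, the weighted construction, which extracts a time-invariant inequality from the time-varying iteration, has not been used to prove this theorem.

*Notation:* $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm; for matrices, $\|\cdot\|$ is the induced norm. For a symmetric matrix $P\succ0$, we set $\langle x,y\rangle_P:=x^\top Py$ and $\|x\|_P^2:=\langle x,x\rangle_P$. Every Hilbert norm on $\mathbb R^n$ has this form. Statement numbers in [3] refer to its arXiv version.

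## II. Mathematical definitions

### A. Discrete-time linear systems

Let $A\in\mathbb R^{n\times n}$ and $B:=I-A$. Given positive step sizes $(\alpha_k)_{k\ge0}$, we study
$$x(k+1)=(1-\alpha_k)x(k)+\alpha_kAx(k)=x(k)-\alpha_kBx(k).\tag{1}$$
Its solutions are $x(k)=\Phi_kx(0)$, where
$$\Phi_0:=I,\qquad \Phi_{k+1}:=(I-\alpha_kB)\Phi_k .$$
Each $\Phi_k$ commutes with $B$ and fixes every vector of $\ker(B)$.

### B. System-theoretic definitions

**Definition 1 (Convergence).** We call (1) *convergent* if every solution tends to a vector in $\ker(I-A)$, which may depend on $x(0)$. □

**Definition 2 (Mann sequence).** A *Mann sequence* is a positive sequence with $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$. □

Such a sequence is automatically bounded, so this is the class in [3, Assumption 1]. Step sizes larger than $1$ are allowed.

### C. Operator-theoretic definitions

By linearity, the usual two-point inequalities reduce to inequalities in one vector.

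**Definition 3.** Let $\kappa,\eta\in(0,1)$. The mapping $x\mapsto Ax$ is *$\kappa$-strictly pseudocontractive* ($\kappa$-sPC) if, for some $P\succ0$,
$$\|Ax\|_P^2\le\|x\|_P^2+\kappa\|Bx\|_P^2\qquad\forall x\in\mathbb R^n.\tag{2}$$
It is *$\eta$-averaged* if the same holds with $1-1/\eta$ in place of $\kappa$. It is *sPC*, respectively *averaged*, if it has the property for some value of the parameter. □

## III. Main results: Linear fixed-point iterations

Our goal is the following equivalence, due to [3, Th. 2].

**Theorem 1 (Mann iteration).** For every Mann sequence, the next two statements are equivalent:

(i) $x\mapsto Ax$ is strictly pseudocontractive;

(ii) the system in (1) is convergent.

Moreover, (ii) implies (i) for arbitrary positive step sizes. □

The same proof also handles constant step sizes.

**Proposition 1 (Banach–Picard and Krasnoselskij iterations).** Let $\alpha_k=\alpha$ for all $k$.

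(a) For $\alpha=1$, (1) is convergent if and only if $x\mapsto Ax$ is averaged.

(b) For $\alpha\in(0,1)$, (1) is convergent if and only if $x\mapsto Ax$ is $\kappa$-sPC for some $\kappa\in(0,1-\alpha)$. □

Part (a) is [3, Prop. 1]. Part (b) corresponds to [3, Th. 1], with the correction that $\kappa$ cannot be prescribed in advance. For instance, the scalar system with $A=-5$ and $\alpha=1/10$ converges, yet (2) fails for $\kappa=1/2$.

## IV. Operator-theoretic characterization of linear mappings

Expanding the square gives, for all $P\succ0$, $\alpha\in\mathbb R$ and $x\in\mathbb R^n$,
$$\|x\|_P^2-\|x-\alpha Bx\|_P^2=\alpha\left(2\langle x,Bx\rangle_P-\alpha\|Bx\|_P^2\right).\tag{3}$$

**Lemma 1 (Cocoercivity).** The mapping $x\mapsto Ax$ is $\kappa$-sPC if and only if, for some $P\succ0$,
$$2\langle x,Bx\rangle_P\ge\gamma\|Bx\|_P^2\qquad\forall x\in\mathbb R^n\tag{4}$$
holds with $\gamma=1-\kappa$. It is $\eta$-averaged if and only if the same holds with $\gamma=1/\eta$. □

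*Proof.* Since $Ax=x-Bx$, substitute (3) with $\alpha=1$ into Definition 3. ∎

## V. Proofs of the main results

### Proof of Theorem 1 (Mann iteration)

**(i) ⇒ (ii).** Take $P\succ0$ and $\gamma>0$ as in (4), and $k_0$ such that $\alpha_k\le\gamma/2$ for $k\ge k_0$. For $z\in\ker(B)$ and $k\ge k_0$, applying (3) and (4) to $x(k)-z$ gives
$$\|x(k+1)-z\|_P^2\le\|x(k)-z\|_P^2-\tfrac{\gamma}{2}\,\alpha_k\|Bx(k)\|_P^2.\tag{5}$$
With $z=0$, this shows that $x(k)$ is bounded and $\sum_k\alpha_k\|Bx(k)\|_P^2<\infty$. Since $\sum_k\alpha_k=\infty$, we have $\liminf_k\|Bx(k)\|_P=0$, so a subsequence of $x(k)$ tends to some $\bar x\in\ker(B)$. By (5) with $z=\bar x$, the distance $\|x(k)-\bar x\|_P$ is eventually nonincreasing. Hence $x(k)\to\bar x$.

**(ii) ⇒ (i).** Here we only use $\alpha_k>0$. By (ii), the matrices $\Phi_k$ converge, column by column, to a matrix $\Pi$ with $B\Pi=0$. They commute with $B$, so $\Pi B=0$ as well. Fix $N\ge1$ with $\|\Phi_N-\Pi\|\le1$, and define the symmetric matrix $P$ by the quadratic form
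$$\boxed{\;x^\top Px:=\|\Pi x\|^2+\sum_{k=0}^{N-1}\alpha_k\|\Phi_kBx\|^2.\;}\tag{6}$$
If this form vanishes at $x$, then $\Pi x=0$ and, by the term $k=0$, $Bx=0$. The latter gives $x=\Pi x$, so $x=0$. Thus $P\succ0$.

Given $x$, let $r_k:=\Phi_kBx$, so that $r_{k+1}=r_k-\alpha_kBr_k$. Replacing $x$ by $Bx$ replaces $r_k$ by $Br_k$ and $\Pi x$ by $0$. Therefore, for any $\gamma\le\min_{k<N}\alpha_k$, identity (3) in the Euclidean norm yields
$$\begin{aligned}
2\langle x,Bx\rangle_P-\gamma\|Bx\|_P^2
&=\sum_{k=0}^{N-1}\alpha_k\left(2\langle r_k,Br_k\rangle-\gamma\|Br_k\|^2\right)\\
&\ge\sum_{k=0}^{N-1}\left(\|r_k\|^2-\|r_{k+1}\|^2\right)\\
&=\|Bx\|^2-\|(\Phi_N-\Pi)Bx\|^2\;\ge\;0 .
\end{aligned}\tag{7}$$
Choosing such a $\gamma$ in $(0,1)$, we conclude from Lemma 1 that $x\mapsto Ax$ is $(1-\gamma)$-sPC. ∎

### Proof of Proposition 1 (Constant step sizes)

Inequality (4) persists when $\gamma$ decreases. By Lemma 1, both parts thus assert that (1) is convergent if and only if (4) holds for some $P\succ0$ and $\gamma>\alpha$.

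Given such $P$ and $\gamma$, (5) holds with $\gamma-\alpha$ in place of $\gamma/2$, and convergence follows as before. Conversely, if (1) is convergent, choose $N$ in (6) so that $\|\Phi_N-\Pi\|\le1/2$. Then (7) with $\gamma=\alpha$ gives
$$2\langle x,Bx\rangle_P-\alpha\|Bx\|_P^2\ge\tfrac34\|Bx\|^2\ge\tfrac{3}{4\|P\|}\|Bx\|_P^2,$$
which is (4) with a constant larger than $\alpha$. ∎

## VI. Application to multi-agent linear systems

The two applications in [3, Sec. VI] can also be treated without eigenvalues.

### A. Consensus with vanishing step sizes

Consider $n$ agents on a directed graph with weights $a_{ij}\ge0$ and Laplacian $(Lx)_i=\sum_ja_{ij}(x_i-x_j)$. Assume that some node is reachable from every node along edges $i\to j$ with $a_{ij}>0$.

**Corollary 1.** For every Mann sequence, each solution of $x(k+1)=x(k)-\alpha_kLx(k)$ tends to a vector with equal entries. □

*Proof.* For a small constant $\alpha>0$, the matrix $W=I-\alpha L$ is row-stochastic with positive diagonal, and $W^n$ has a positive column. Along $y(k+1)=Wy(k)$, the intervals $[\min_iy_i(k),\max_iy_i(k)]$ are therefore nested and shrink by a fixed factor every $n$ steps. Thus $y(k)$ tends to a vector with equal entries, and $\ker(L)$ consists exactly of such vectors. By the last assertion of Theorem 1, $I-L$ is sPC. Now apply (i) ⇒ (ii). ∎

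### B. Two-player zero-sum games

For the costs $f_1=x_1^\top Cx_2=-f_2$, with $C$ any real matrix, the pseudo-gradient dynamics are (1) with
$$B=\begin{bmatrix}0&C\\-C^\top&0\end{bmatrix}.$$

**Corollary 2.** For every Mann sequence, a solution with $Bx(0)\ne0$ has no limit. □

*Proof.* Since $B$ is skew-symmetric, (3) applied to $Bx(k)$ shows that $\|Bx(k)\|$ is nondecreasing. A limit $\bar x$ would thus satisfy $v:=B\bar x\ne0$. For large $k$, we would then have
$$\langle v,x(k)-x(k+1)\rangle=\alpha_k\langle v,Bx(k)\rangle\ge\tfrac12\alpha_k\|v\|^2 .$$
The left-hand side has bounded partial sums, contradicting $\sum_k\alpha_k=\infty$. ∎

The last step applies to any $B$ and shows that every limit lies in $\ker(B)$. Hence, for Mann sequences, Theorem 1 remains true if (ii) only requires each solution to have a limit.

## VII. Conclusion and outlook

The equivalence between convergence and strict pseudocontractiveness follows from identity (3). Summed along the states, it proves convergence. Summed along finitely many residuals, it shows that the norm in (6) certifies strict pseudocontractiveness.

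The second summation relies on the iteration matrices commuting with $I-A$. This generally fails for agent-dependent step sizes, and it would be of interest to find a substitute for (6) in that setting.
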